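# Barely Random Lazy OCO: Tight Regret Bounds for Mixtures of $m$ Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

In lazy online convex optimization, the player may change her decision $S$ times in expectation over $T$ rounds. Deterministic players suffer regret $T/\sqrt S$, while Sherman and Koren obtain $O(T/S)$ against an oblivious adversary using continuous perturbations. We determine how far the randomness behind this guarantee can be reduced. For a player who mixes a fixed number $m$ of deterministic strategies in dimension $d\le\sqrt S$, the minimax regret is

$$\Theta\Big(\sqrt T+\frac{T}{\sqrt S}\Big(\frac{d\log S}{S}\Big)^{1/2-2^{-m}}\Big).$$

In fixed dimension, one toss of a biased coin therefore gives $\widetilde\Theta(T/S^{3/4})$, and $(1+o(1))\log_2\log_2S$ strategies are necessary and sufficient for $\widetilde O(T/S)$. We also find the exact rate for strongly convex losses. If the strategies must be equally likely, or the budget must hold on every run, the rate becomes $T/\sqrt{mS}$, and $\widetilde\Theta(S)$ strategies are needed.

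## 1 Introduction

In online convex optimization (OCO), a player picks $w_t$ from a convex set $W\subset\mathbb R^d$ and then learns a convex loss $f_t$. After $T$ rounds her regret is

$$\mathcal R_T=\sum_{t=1}^Tf_t(w_t)-\min_{w\in W}\sum_{t=1}^Tf_t(w).$$

Sherman and Koren (2021) call the player *$S$-lazy* if she changes her decision at most $S$ times in expectation.

Without this constraint, randomization is useless, since by convexity the player can play her mean. With it, randomization changes the rates. In fixed dimension, Sherman and Koren obtain $O(\sqrt T+T/S)$ for smooth convex losses and $\widetilde O(T/S^2)$ for smooth strongly convex ones. Deterministic players are subject to lower bounds of $\Omega(T/\sqrt S)$ (Chen et al., 2020) and $\Omega(T/S)$ (Sherman and Koren, 2021), respectively.

The known randomized algorithms sample from continuous distributions throughout the game. We ask how much of this randomness is needed. An *$m$-mixture* is a player who draws one of $m$ deterministic strategies before the game and follows it to the end. The model also has a deterministic reading: a service splits its traffic in fixed shares among $m$ models, and the cost of updating a model is proportional to its share.

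### 1.1 Our contributions

Let

$$\rho_m=\frac1{\sqrt S}\Big(\frac{d\log S}{S}\Big)^{1/2-2^{-m}}.$$

- *Regret lower bounds.* For fixed $m$ and large $S\ge d^2$, every $S$-lazy $m$-mixture has regret $\Omega(\rho_mT)$ on linear losses and $\Omega(\rho_m^2T)$ on strongly convex losses. No bounded number of strategies attains either guarantee of Sherman and Koren.

- *Regret upper bounds.* We give $S$-lazy $m$-mixtures with regret $O(\sqrt T+\rho_mT)$ and $O(\log T+\rho_m^2T)$, respectively, with no smoothness assumption. These match the lower bounds in $T$, $S$ and $d$, including the power of the logarithm.

- *Fair coins and hard budgets.* With $b$ fair bits, where $2^b\le S/(d\log S)$, the optimal rates are $\sqrt T+T/\sqrt{2^bS}$ and $\log T+T/(2^bS)$. They are attained with at most $S$ switches on every run. Under such a hard budget, unequal probabilities do not help. The number of strategies needed for $\widetilde O(T/S)$ regret thus separates hard budgets from expected budgets doubly exponentially.

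| Player | Convex | Strongly convex |
|---|---|---|
| Deterministic | $\Theta(T/\sqrt S)$ | $\widetilde\Theta(T/S)$ |
| **2 strategies** | $\Theta(T\log^{1/4}S/S^{3/4})$ | $\Theta(T\log^{1/2}S/S^{3/2})$ |
| **3 strategies** | $\Theta(T\log^{3/8}S/S^{7/8})$ | $\Theta(T\log^{3/4}S/S^{7/4})$ |
| **$m$ strategies, $m$ fixed** | $\Theta(\rho_mT)$ | $\Theta(\rho_m^2T)$ |
| **$b$ fair bits, $2^b\le S/\log S$** | $\Theta(T/\sqrt{2^bS})$ | $\Theta(T/(2^bS))$ |
| Unlimited randomness | $\Theta(T/S)$ | $\widetilde O(T/S^2)$ |

*Table 1: Regret in fixed dimension, omitting the additive $\sqrt T$ and $\log T$. Bold rows are new. The others are from Chen et al. (2020) and Sherman and Koren (2021), the last for smooth losses.*

With $m=\lceil\log\log S\rceil$, our convex bound is $O(\sqrt T+\sqrt{d\log S}\,T/S)$. This slightly improves the $O(\sqrt T+\sqrt d\,(\log T)\,T/S)$ that Agarwal et al. (2024) obtain with unlimited randomness.

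There are two limitations. When $m$ grows with $S$, up to $\log\log(S/d)$, our convex bounds differ by a factor $O(2^{m/2})=O(\sqrt{\log S})$, and our strongly convex bounds by its square. Also, the algorithm uses exact moments of log-concave measures, and we do not claim that it runs in time polynomial in $d$.

### 1.2 Key ideas and techniques

Give the strategies probabilities $p_1\gg p_2\gg\dots\gg p_m$. Strategy $k$ waits until the sum of suitably normalized gradients has norm about $p_{k+1}$. Meanwhile, strategy $k+1$ makes the correction that strategy $k$ has postponed, magnified by $1/p_{k+1}$.

Exact correction would not limit how often strategy $k$ moves. We make strategy $k+1$ *overcorrect*, so that each move of strategy $k$ comes with a profit of about $p_{k+1}^2$. Profit is measured by the logarithm of a potential, which can fall by only $O(d\log S)$ over the whole game. Strategy $k$ therefore costs about $p_kd\log S/p_{k+1}^2$ expected switches. Setting this equal to $S$ gives

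$$p_{k+1}\approx\sqrt{p_k\,d\log S/S},$$

which explains the exponent $2^{-m}$.

Magnified moves could be expensive when losses have kinks. We run exponential weights over pairs of a learning rate and a decision. After a change of variables this measure is log-concave, and its covariance defines an ellipsoid within which the potential pays for all nonlinearity.

The lower bound forces the same recursion. If the probabilities drop faster than it permits, the adversary attacks the strategies above the drop on geometrically growing time scales, and concedes whatever the others can earn. If they never do, all $m$ strategies together make few switches.

### 1.3 Additional related work

**Limited switching.** Lazy algorithms for experts go back to Kalai and Vempala (2005) and Geulen et al. (2010), and Altschuler and Talwar (2018) treat hard budgets. For OCO, see also Anava et al. (2015) and Agarwal et al. (2023, 2024). None of these works studies the trade-off with the amount of randomness.

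**Limited randomness.** Reingold et al. (1994) introduced barely random online algorithms. The closest model to ours is that of Cosson and Massoulié (2024). They show that $n^2$ equally likely strategies preserve the competitive ratio of an $n$-point metrical task system up to a factor of two. Sparsifying a mixed strategy by sampling (Lipton and Young, 1994) also produces equally likely strategies, so by Theorem 5 it cannot give our rates.

**Techniques.** Mixing over learning rates and playing the tilted mean is the idea of Squint (Koolen and van Erven, 2015). Lemma 1(b,c) adapts a convex domination lemma for log-concave measures of Bubeck et al. (2017). Choosing one term of a telescoping sum at random and magnifying it is the device of Rhee and Glynn (2015). A similar square-root recursion governs batch lengths in stochastic bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016).

## 2 Preliminaries

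### 2.1 Problem setup

The domain $W\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. An oblivious adversary fixes convex $G$-Lipschitz losses $f_1,\dots,f_T$ on $W$. The player observes all of $f_t$ after round $t$. Let $\mathcal S_T$ be the number of $t<T$ with $w_{t+1}\ne w_t$. The player is *$S$-lazy* if $\mathbb E\mathcal S_T\le S$ on every loss sequence. She has *hard budget $S$* if $\mathcal S_T\le S$ always.

An *$m$-mixture* consists of at most $m$ deterministic online strategies and their probabilities $p_k$. These may depend on the parameters of the game. If strategy $k$ plays $w_t^k$, the expected loss in round $t$ is

$$\ell_t=\sum_kp_kf_t(w_t^k).$$

Every strategy can simulate the others, and so can compute $\ell_t$. A player using $b$ fair bits is a uniform mixture of $2^b$ strategies.

### 2.2 Basic definitions and tools

We write $\log$ for $\log_2$. In theorems and proofs, all hidden constants are absolute. For a real random variable $Y$, define the norm

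$$\|Y\|_\psi=\inf\{a>0:\mathbb Ee^{|Y|/a}\le2\}.$$

If $\|Y\|_\psi\le1$, expanding the exponential gives $\mathbb Ee^{-Y}\le1-\mathbb EY+\|Y\|_\psi^2$. Hence

$$\ln\mathbb Ee^{-Y}\le-\mathbb EY+\|Y\|_\psi^2.\tag{1}$$

We use two classical results.

**Borell's lemma** (Borell, 1974; see Brazitikos et al., 2014, §2.4). There is an absolute constant $A\ge1$ such that every linear functional $Y$ of a log-concave random vector satisfies

$$\max\{\|Y\|_\psi,(\mathbb EY^2)^{1/2}\}\le A\,\mathbb E|Y|.\tag{2}$$

**The Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). Consider a density proportional to $e^{-\phi-\chi}$ on a bounded open convex set, where $\phi$ is smooth with $\nabla^2\phi\succ0$ and $\chi$ is convex. Every linear function $h$ satisfies

$$\operatorname{Var}h\le\mathbb E\big[\nabla h^{\mathsf T}(\nabla^2\phi)^{-1}\nabla h\big].\tag{3}$$

This form follows from the smooth case by the usual approximation.

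We fix the constants $B=8A^2$, $r_0=1/(8A)$ and $\kappa=1/(800A^6)$.

### 2.3 Exponential weights on a cone

Fix $\eta>0$, and let $\pi$ be the probability measure on pairs $(\tau,w)\in(0,\eta]\times W$ with density proportional to $\tau^{d+2}$. For a continuous convex $U$ on $W$, let $\mu_U$ be the probability measure proportional to $e^{-\tau U(w)}\pi$.

In the coordinates $(\tau,v)=(\tau,\tau w)$, its support is convex and its density is proportional to $\tau^2e^{-\tau U(v/\tau)}$. The perspective of a convex function is convex, so $(\tau,v)$ is log-concave. With expectations under $\mu_U$, define

$$\bar\tau=\mathbb E\tau,\qquad y=\mathbb E[\tau w]/\bar\tau,\qquad\xi=\tau(w-y),\qquad V=\mathbb E\,\xi\xi^{\mathsf T}\succ0,$$

$$\mathcal E=\{y+\bar\tau^{-1}V^{1/2}a:\|a\|\le r_0\}.$$

The vector $\xi$ has mean zero and is linear in $(\tau,v)$. The next lemma is proved in Appendix C.

**Lemma 1.**

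*(a) If $U$ is $\alpha$-strongly convex, then $V\preceq(2\eta/\alpha)I$.*

*(b) The ellipsoid $\mathcal E$ lies in the interior of $W$.*

*(c) Let $r\ge0$ be convex on $W$ with $r(y)=0$, and let $\varepsilon=\bar\tau\max_{\mathcal E}r$. There is a function $Y(\tau,w)\le\tau r(w)$ with $\mathbb EY\ge3\varepsilon$ and $\|Y\|_\psi\le8A^2\varepsilon$.*

## 3 Lazy OCO with $m$ Strategies

One algorithm, with different parameters, gives all our upper bounds.

**Notation.** Call a positive sequence $P_1,\dots,P_{m+1}$ *$X$-admissible* if $P_1=1$ and

$$2P_{k+1}\le P_k\le2^{k+1-m}XP_{k+1}^2\qquad(1\le k\le m).\tag{4}$$

These conditions imply $1/X\le P_{m+1}\le1/2$. Set $p_k=P_k-P_{k+1}$ for $k<m$, and $p_m=P_m$. Then $p_k\ge P_k/2$ and $p_k+\dots+p_m=P_k$. Also set $c_k=B+2^{k+1-m}$ for $0\le k\le m$.

Suppose the losses are $\lambda$-strongly convex, where $\lambda=0$ is allowed. Let $\Psi$ be a continuous $\alpha$-strongly convex regularizer with $\alpha>0$ and $\min_W\Psi=0$. Define

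$$U_t=\Psi+\sum_{i<t}(f_i-\ell_i),\qquad\alpha_t=\alpha+\lambda(t-1),\qquad s_t=2G\sqrt{\eta/\alpha_t}.$$

The algorithm divides time into nested *blocks* of levels $1,\dots,m$. Ending a block also ends the current blocks of all higher levels. Blocks of level 1 are called *epochs*. Each round produces a vector $z_t$ and a number $\varepsilon_t\ge0$, from which we maintain:

- $Z_k$, the sum of $z_t$ over the completed rounds of the current level-$k$ block;
- $Q_k$, the sum of $\|\sum_{t\in I}z_t\|^2$ over the level-$k$ blocks $I$ of the current epoch, where the current block contributes $\|Z_k\|^2$;
- $\varepsilon_\Sigma$, the sum of $\varepsilon_t$ over the completed rounds of the epoch;
- $H=\varepsilon_\Sigma+\sum_{k=1}^m2^{k-m}Q_k$.

> **Algorithm 1: Nested Overcorrection**
>
> **Input:** an $X$-admissible sequence, $\eta$, $\Psi$.
>
> Draw $k^\star\sim(p_1,\dots,p_m)$. For $t=1,\dots,T$:
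>
> 1. If an epoch begins, set $t_0=t$ and compute $\bar\tau,y,V,\mathcal E$ from $\mu_{U_t}$. Keep them fixed during the epoch.
> 2. Set $w_t^1=y$ and, for $2\le k\le m$,
> $$w_t^k=y-\frac{2c_{k-1}}{p_k\bar\tau}V^{1/2}(Z_{k-1}-Z_k).$$
> Play $w_t^{k^\star}$ and observe $f_t$.
> 3. Choose $g_t\in\partial f_t(y)$ by a fixed rule, and let $r_t(w)=f_t(w)-f_t(y)-\langle g_t,w-y\rangle$. Set $z_t=V^{1/2}g_t$ and $\varepsilon_t=\bar\tau\max_{\mathcal E}r_t$. Update the sums.
> 4. If $H\ge\kappa^2/(2X)$ or $\alpha_{t+1}\ge2\alpha_{t_0}$, end the epoch. Otherwise, if $\|Z_k\|\ge\kappa P_{k+1}$ for some $k$, end the level-$k$ block for the least such $k$.

The state does not depend on $k^\star$, so this is an $m$-mixture. Strategy $k$ is constant on each level-$k$ block. Consequently,

$$\mathbb E\mathcal S_T\le\bar S:=\sum_kp_k\cdot\#\{t<T:\text{a level-}k\text{ block ends after round }t\}.$$

The main guarantee is proved in Appendix B.

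**Lemma 2.** *Suppose $s_1\le\kappa$. Let $M=\max_W\Psi+GDT$ and*

$$\Lambda=d\log(2+\eta M/d)+\sum_{t=1}^T(P_{m+1}s_t+s_t^2).$$

*Then all decisions of Algorithm 1 lie in $W$, and*

$$\sum_t\ell_t\le\min_W\Big(\Psi+\sum_tf_t\Big)+O(\Lambda/\eta),\qquad\bar S\le O(X\Lambda)+\log(\alpha_T/\alpha).$$

In Sections 3 and 4 we assume $S\ge2$ and $C_0d\log S\le S\le T$, for a sufficiently large absolute constant $C_0$. Write

$$K=d\log S,\qquad X=\frac{2S}{C_0K}\ge2,\qquad\rho=\frac{P_{m+1}}{\sqrt K}.$$

Every $X$-admissible sequence has $1/S\le\rho\le1/2$.

### 3.1 The general convex case

**Theorem 1.** *For every $m\ge1$ there is an $S$-lazy $m$-mixture with*

$$\mathbb E\mathcal R_T=O\big(GD(\sqrt T+\rho_mT)\big).$$

*Proof.* First take any $X$-admissible sequence. Put $\rho'=\rho+T^{-1/2}$, fix $w_0\in W$, and choose

$$\lambda=0,\qquad\alpha=\frac{GT\rho'}D,\qquad\Psi(w)=\frac\alpha2\|w-w_0\|^2,\qquad\eta=\frac K{GDT\rho'}.$$

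Then $s_t=2\sqrt K/(T\rho')\le2\sqrt{K/T}\le\kappa$. Moreover,

$$\sum_tP_{m+1}s_t\le2K,\qquad\sum_ts_t^2\le4K,\qquad\eta M/d\le2S\log S.$$

Thus $\Lambda=O(K)$ and $\bar S=O(XK)$, with constants independent of $C_0$. For large $C_0$, Lemma 2 gives

$$\bar S\le S/3,\qquad\mathbb E\mathcal R_T\le\alpha D^2/2+O(K/\eta)=O\big(GD(\sqrt T+\rho T)\big).\tag{5}$$

It remains to choose the sequence. If $2^m\le X$, let $x=X/2^m$ and

$$P_k=2^{1-k}x^{-(1-2^{1-k})}.\tag{6}$$

The left inequality in (4) holds because $x\ge1$, and the right one holds with equality. Since $P_{m+1}=x^{2^{-m}}/X\le X^{2^{-m}-1}$, we have $\rho=O(\rho_m)$.

If $2^m>X$, use only $\lfloor\log X\rfloor$ strategies. Then $x<2$ and $\rho=O(\sqrt K/S)=O(\rho_m)$. ∎

When $m\ge2$ and $2^m\le X$, the player given by (6) departs from strategy 1 only with probability $P_2=O(\sqrt{2^md\log S/S})$. Theorem 6 shows that this is also optimal for fixed $m$.

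### 3.2 The strongly convex case

**Theorem 2.** *If the losses are $\lambda$-strongly convex with $\lambda>0$, then for every $m\ge1$ there is an $S$-lazy $m$-mixture with*

$$\mathbb E\mathcal R_T=O\Big(\frac{G^2}\lambda\big(\log T+\rho_m^2T\big)\Big).$$

*Proof.* Strong convexity and the Lipschitz bound imply $D\le2G/\lambda$. Again take any $X$-admissible sequence.

For the first $n=\lceil4K/\kappa^2\rceil<T$ rounds, all strategies run projected gradient descent with steps $1/(\lambda t)$. Its regret on these rounds is at most $G^2(1+\ln n)/(2\lambda)$ (Hazan et al., 2007). On the remaining rounds, numbered afresh from 1, run Algorithm 1 with

$$\Psi(w)=F(w)+\frac{\lambda\rho^2T}2\|w-w_0\|^2-\text{const},\qquad\eta=\frac{\lambda K}{G^2(\rho^2T+\log T)}.$$

Here $F$ is the sum of the first $n$ losses, and the constant makes $\min\Psi=0$.

We have $\alpha=\lambda(n+\rho^2T)$, so $s_1^2\le4K/n\le\kappa^2$. Since $\alpha_t\ge\lambda t$,

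$$s_t^2\le\frac{4K}{(\rho^2T+\log T)\,t}.$$

This yields $\sum_ts_t^2=O(K)$ and $\sum_tP_{m+1}s_t\le4K$. Also $M=O(G^2T/\lambda)$, so $\eta M/d=O(S^3)$ and $\Lambda=O(K)$. Finally, $\log(\alpha_T/\alpha)\le\log(1+\rho^{-2})=O(\log S)$. Hence $n+\bar S=O(XK)$, with a constant independent of $C_0$.

Now $\Psi\le F-\min F+\lambda\rho^2TD^2/2$. Adding the losses of the two parts gives, for large $C_0$,

$$n+\bar S\le S/3,\qquad\mathbb E\mathcal R_T=O\Big(\frac{G^2}\lambda(\log T+\rho^2T)\Big).\tag{7}$$

Choose the sequence as in Theorem 1. ∎

## 4 Lazy OCO with Fair Coins

Dyadic probabilities can be sampled with fair bits. By exchanging roles among the seeds, we can also spread the switches evenly.

**Theorem 3.** *For an integer $b\ge0$, let*

$$\hat\rho_b=\frac1{\sqrt{2^bS}}+\frac{\sqrt{d\log S}}S.$$

*There are players that use at most $b$ fair bits, have hard budget $S$, and attain the bounds of Theorems 1 and 2 with $\hat\rho_b$ in place of $\rho_m$.*

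*Proof.* If $2^{b+1}>X$, reduce $b$ to $\lfloor\log X\rfloor-1$. Take

$$m=b+1,\qquad P_k=2^{1-k}\quad(k\le m),\qquad P_{m+1}=(2^mX)^{-1/2}.$$

This sequence is $X$-admissible because $2^m\le X$. It has $\rho=O(1/\sqrt{2^bS})$, which is $O(\sqrt K/S)$ if $b$ was reduced. So (5) and (7) give the required regret.

Each $2^bp_k$ is an integer. Create $2^b$ *slots*, of which $2^bp_k$ follow strategy $k$. Charge each such slot one unit whenever a level-$k$ block ends before the final round. The total charge is $2^b\bar S$. Whenever a slot is charged, so are all slots of the same or a higher level.

Divide time into periods, ending a period once its total charge reaches $2^b$. At most $\bar S$ periods are completed. Each period has at most $2^b$ rounds with a charge, so each slot receives at most $2^b$ units in it.

At the start of a period, match the $2^b$ seeds to the slots, giving higher levels to seeds with smaller accumulated charge. Of any two seeds with unequal charge, the one that is behind receives at least as much in the period as the other, and at most $2^b$ more. By induction, accumulated charges differ by at most $2^b$. Each seed therefore receives at most $\bar S+2^b$ in total.

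A seed switches only when it is charged or rematched, or during the initial $n$ rounds of Theorem 2. Its number of switches is at most $n+2\bar S+2^b\le2S/3+X\le S$, where $n=0$ in the convex case. The matching is a bijection determined by past losses, so the expected loss under a uniform seed is still $\ell_t$. ∎

## 5 Lower Bounds

In this section $d\le S\le T$. Theorems 4–6 concern a cube of diameter $D$ in $\mathbb R^d$. Each asserts that some fixed sequence of $G$-Lipschitz linear losses forces the stated expected regret. The proofs are in Appendix A.

**Theorem 4.** *Let $S\ge4d$ and $1\le m\le\log\log(S/d)$. Every $S$-lazy $m$-mixture suffers*

$$\mathbb E\mathcal R_T=\Omega\bigg(\frac{GDT}{\sqrt S}\Big(\frac{d\log(S/d)}{2^mS}\Big)^{1/2-2^{-m}}\bigg).$$

For $S\ge d^2$ this is $\Omega(2^{-m/2}GD\rho_mT)$. In fixed dimension, regret $(\log S)^{O(1)}T/S$ requires $S^{2^{-m}}\le(\log S)^{O(1)}$, and hence

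$$m\ge\log\log S-\log\log\log S-O(1).$$

The next bound is essentially that of Chen et al. (2020), applied to the average of the strategies. It shows that Theorem 3 is tight for $2^b\le S/(d\log S)$.

**Theorem 5.** *Every uniform $S$-lazy $m$-mixture, and every $m$-mixture with hard budget $S$, suffers $\mathbb E\mathcal R_T=\Omega(GDT/\sqrt{mS})$.*

We can also limit how often the player randomizes, while leaving the number of strategies free.

**Theorem 6.** *Suppose an $S$-lazy player follows one deterministic strategy with probability $1-\delta\ge7/8$, and an arbitrary randomized strategy otherwise. Then*

$$\mathbb E\mathcal R_T=\Omega\Big(\frac{GDT}{\sqrt S}\,2^{-O(\delta^2S/d)}\Big).$$

Improving on $T/\sqrt S$ by any fixed power of $S$ therefore requires $\delta$ of order at least $\sqrt{d\log S/S}$.

**Theorem 7.** *Write any of the bounds in Theorems 4–6 as $\varrho\,GDT$. The same class of players suffers expected regret at least $\varrho^2G^2T/(8\lambda)$ on $G$-Lipschitz, $\lambda$-strongly convex losses over the Euclidean ball of radius $G/(2\lambda)$.*

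The terms $GD\sqrt T$ and $(G^2/\lambda)\log T$ are necessary even with no switching constraint (Abernethy et al., 2008). So Theorems 1, 2, 4 and 7 determine both minimax rates, in the worst case over domains, for each fixed $m$ and all sufficiently large $S\ge d^2$.

## Appendix A: Lower Bounds – Proofs

### A.1 Heavy and light strategies

We begin with a linear version of the adversary of Sherman and Koren (2021, Theorem 5), which pushes the leader away from the player.

**Lemma 3.** *Let $a,l\ge1$ be integers. An adversary who sees $u_t\in[-1,1]$ before choosing $g_t\in\{-1,0,1\}$ can ensure, over $al$ rounds, that $|\sum_tg_t|\le a$ and*

$$R:=\sum_tg_tu_t+\Big|\sum_tg_t\Big|\ge0.$$

*The same adversary ensures $R\ge a/2$ if $u_t$ switches fewer than $l^2$ times.*

*Proof.* Let $x_t=g_1+\dots+g_t$. Call round $t$ *active* if $|x_{t-1}|<a$. In active rounds play $g_t=\operatorname{sign}(u_t+x_{t-1}/a)$, with $\operatorname{sign}0=1$. Otherwise play $0$. Using $x_t^2-x_{t-1}^2=2g_tx_{t-1}+1$ in active rounds, and writing $x=x_{al}$, we get

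$$R=\sum_{t\text{ active}}\Big(\Big|u_t+\frac{x_{t-1}}a\Big|+\frac1{2a}\Big)+|x|-\frac{x^2}{2a}\ge0.$$

If $|x|=a$, then $R\ge a/2$. Otherwise every round is active. While $u_t$ stays constant, $|u_t+x_{t-1}/a|$ grows by $1/a$ per round. A constant run of length $n$ thus contributes at least $n^2/(2a)$. With at most $l^2$ runs, Cauchy–Schwarz gives $R\ge(al)^2/(2al^2)=a/2$. ∎

**Lemma 4.** *Let $T\ge d$. Suppose that with probability $1-\delta$ the player follows one of finitely many deterministic "heavy" strategies, which together make at most $N$ switches on every sequence. For every positive $\theta\in[\delta,1/8]$, some sequence of linear losses on the cube forces*

$$\mathbb E\mathcal R_T=\Omega\Big(GDT\,\frac\theta{\sqrt d}\,2^{-4096N\theta^2/d}\Big).$$

*Proof.* By scaling, take $W=[-1,1]^d$, $G=1$ and $D=2\sqrt d$. Set

$$l=\Big\lfloor\frac1{8\theta}\Big\rfloor\ge\frac1{16\theta},\qquad J=1+\Big\lfloor\frac{4N}{dl^2}\Big\rfloor,\qquad a_1=\Big\lfloor\frac T{16^Jdl}\Big\rfloor.$$

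Since $16^J\le16\cdot2^{4096N\theta^2/d}$, it suffices to force regret $\Omega(T/(16^Jl))$. If $a_1=0$, then $T/(16^Jl)<d\le\sqrt{dT}$. In that case the losses $\pm\langle\mathbf 1,w\rangle/\sqrt d$ with independent uniform signs force $\Omega(\sqrt{dT})$, and so does some fixed choice of signs.

Assume $a_1\ge1$, and let $a_j=16^{j-1}a_1$. Put $u_t=\sum_{k\text{ heavy}}p_kw_t^k$. This vector is a deterministic function of past losses, so an adversary who reacts to it produces a fixed sequence.

In *stage* $j$, apply Lemma 3 with parameters $(a_j,l)$ to each of the $d$ coordinates in turn. While coordinate $i$ is attacked, the loss is $g_t$ times the $i$-th coordinate of $w$. The first $J$ stages fit within $T$ rounds.

Stop after the first stage in which $u_t$ switches at most $dl^2/4$ times, and play zero losses from then on. This happens at some stage $j\le J$, since $Jdl^2/4>N$. In that stage, at least $3d/4$ of the attacks see fewer than $l^2$ switches.

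Let $x^{(i)}$ be the sum of the gradients in stage $i$, so that $\|x^{(i)}\|_1\le da_i$. We use $\sum_{i<j}a_i\le a_j/15$ in the following estimates.

- The loss of $u_t$ in stage $j$ is at least $3da_j/8-\|x^{(j)}\|_1$.
- Its total loss in earlier stages is at least $-da_j/15$.
- The best fixed decision has loss $-\|\sum_{i\le j}x^{(i)}\|_1\le-\|x^{(j)}\|_1+da_j/15$.
- The strategies that are not heavy contribute at least $-\delta$ per round of these stages. Since $\delta l\le1/8$, their total is at least $-\delta dl\sum_{i\le j}a_i\ge-2da_j/15$.

Therefore

$$\mathbb E\mathcal R_T\ge\Big(\frac38-\frac4{15}\Big)da_j\ge\frac{da_1}{10}\ge\frac T{20\cdot16^Jl}.\qquad∎$$

### A.2 General convex losses

*Proof of Theorem 4.* Put

$$q=S/d,\qquad L=2^{-m}\log q\ge1,\qquad\omega=(q/L)^{2^{-m}}.$$

Then $\log\omega=L-2^{-m}\log L\ge L/2$. The claimed bound is

$$\Omega\Big(\frac{GDT}{\sqrt d}\cdot\frac{\sqrt L\,\omega}q\Big).\tag{8}$$

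Order the probabilities as $p_1\ge\dots\ge p_m$, padding with zeros if needed, and let $\delta_k=\sum_{i>k}p_i$. For $0\le k<m$, define

$$\theta_k=2^{-14}\,2^{k-m}L\,\omega^{2^{m-k}}/q\le2^{-14}.$$

Let $k$ be the least index in $\{1,\dots,m-1\}$ with $\delta_k\le\theta_k$. If there is none, let $k=m$. In either case $\delta_{k-1}\ge\theta_{k-1}$, where $\delta_0=1$. Thus

$$p_k\ge\frac{\delta_{k-1}}{m-k+1}\ge2^{k-m}\theta_{k-1}.$$

Declare strategies $1,\dots,k$ heavy. Since the player is $S$-lazy, they make at most $N=S/p_k$ switches together, and $N/d\le2^{m-k}q/\theta_{k-1}$.

Suppose $k<m$, and write $j=m-k$. Substitution gives $N\theta_k^2/d\le2^{-13}L$. Apply Lemma 4 with $\theta=\theta_k$. We have

$$\theta_k2^{-4096N\theta_k^2/d}\ge\theta_k2^{-L/2}\ge\frac{\theta_k}\omega=2^{-14}\,\frac{L\omega}q\cdot2^{-j}\omega^{2^j-2}.$$

The last factor is at least $1/2$, because $\omega\ge\sqrt2$ and $2^{j-1}\ge j$. As $L\ge\sqrt L$, this proves (8).

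If $k=m$, then $\delta_k=0$. Apply Lemma 4 with $\theta=2^{-6}\sqrt{\theta_{m-1}/q}$. Then $4096N\theta^2/d\le1$ and $\theta=\Omega(\sqrt L\,\omega/q)$, which again gives (8). ∎

*Proof of Theorem 5.* Under either hypothesis, all strategies together make at most $N=mS$ switches. Apply Lemma 4 with $\delta=0$ and $\theta=2^{-6}\sqrt{d/(mS)}$. ∎

*Proof of Theorem 6.* The deterministic strategy makes at most $N=2S$ switches. Apply Lemma 4 with $\theta=\max\{\delta,\,2^{-6}\sqrt{d/S}\}$. ∎

### A.3 Strongly convex losses

*Proof of Theorem 7.* Let $W'$ be the cube of diameter $D'=\varrho G/\lambda$ centered at the origin. It lies in the ball, since necessarily $\varrho\le1$. For $\|g_t\|\le G/4$, the losses

$$f_t(w)=\langle g_t,w\rangle+\frac G4\operatorname{dist}(w,W')+\frac\lambda2\|w\|^2$$

are $G$-Lipschitz and $\lambda$-strongly convex on the ball.

Projecting each decision onto $W'$ increases neither its loss nor the number of switches. The projected player belongs to the same class, so some sequence $(g_t)$ forces expected regret $\varrho(G/4)D'T$ on the linear parts. On $W'$, the quadratic term lies in $[0,\lambda D'^2/8]$. Hence

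$$\mathbb E\mathcal R_T\ge\frac{\varrho GD'T}4-\frac{\lambda D'^2T}8=\frac{\varrho^2G^2T}{8\lambda}.\qquad∎$$

## Appendix B: Proof of Lemma 2

**Step 1: Feasibility.** By (4),

$$\|Z_k\|\ge\kappa P_{k+1}\quad\Longrightarrow\quad2^{k-m}\|Z_k\|^2\ge\frac{\kappa^2P_k}{2X}.\tag{9}$$

For $k=1$, this triggers the test on $H$ in line 4. At the start of every round we therefore have

$$H<\frac{\kappa^2}{2X},\qquad\|Z_k\|<\kappa P_{k+1}\quad(1\le k\le m).\tag{10}$$

During a level-$k$ block with $k\ge2$, the vector $Z_{k-1}-Z_k$ equals the value of $Z_{k-1}$ at the start of that block. Since $p_k\ge P_k/2$,

$$\frac{2c_{k-1}}{p_k}\|Z_{k-1}-Z_k\|\le4(B+2)\kappa\le r_0.$$

So every $w_t^k$ lies in $\mathcal E\subset W$.

The function $U_{t_0}$ is $\alpha_{t_0}$-strongly convex, and $\alpha_t<2\alpha_{t_0}$ throughout the epoch. Lemma 1(a) gives $G\|V\|^{1/2}\le s_t$. As $r_t$ is $2G$-Lipschitz and vanishes at $y$, both $\|z_t\|$ and $\varepsilon_t$ are at most $s_t\le\kappa$.

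Apply (10) before the last round of an epoch, and use $\|Z+z\|^2\le2\|Z\|^2+2\|z\|^2$. At the end of the epoch,

$$\sqrt{Q_1}\le2\kappa,\qquad H\le\kappa^2/X+\kappa+4\kappa^2\le2\kappa.\tag{11}$$

This includes the final epoch, which ends at round $T$.

**Step 2: The profit from overcorrection.** Fix an epoch $[t_0,t_1]$. In this step and the next, sums over $t$ range over the epoch, and $Q_k$, $\varepsilon_\Sigma$ and $H$ take their final values. For $1\le k<m$,

$$\bar\tau\big(f_t(w_t^{k+1})-f_t(y)\big)\le\varepsilon_t-\frac{2c_k}{p_{k+1}}\langle z_t,Z_k-Z_{k+1}\rangle.$$

Suppose a level-$k$ block consists of level-$(k+1)$ blocks whose sums of $z_t$ are $\zeta_1,\dots,\zeta_n$. Over this block, the terms $2\langle z_t,Z_k-Z_{k+1}\rangle$ add up to

$$2\sum_{i<j}\langle\zeta_i,\zeta_j\rangle=\Big\|\sum_i\zeta_i\Big\|^2-\sum_i\|\zeta_i\|^2.$$

Averaging over the strategies and summing by parts,

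$$\begin{aligned}\bar\tau\sum_t(f_t(y)-\ell_t)&\ge\sum_{k=1}^{m-1}c_k(Q_k-Q_{k+1})-\varepsilon_\Sigma\\&=c_0Q_1+\sum_{k=1}^m2^{k-m}Q_k-c_mQ_m-\varepsilon_\Sigma\\&\ge\Gamma:=BQ_1+H_0-(B+2)Q_m-\varepsilon_\Sigma,\end{aligned}\tag{12}$$

where $H_0=H-\varepsilon_\Sigma\ge Q_m$.

**Step 3: The potential over one epoch.** Let $\Phi_t=\mathbb E_\pi e^{-\tau U_t(w)}$. Taking expectations under $\mu_{U_{t_0}}$,

$$\frac{\Phi_{t_1+1}}{\Phi_{t_0}}=\mathbb E\exp\Big(-\tau\sum_t(f_t(w)-\ell_t)\Big).$$

Let $Y_t$ be given by Lemma 1(c) for $r_t$. By (12),

$$\tau\sum_t(f_t(w)-\ell_t)\ge\Delta:=\Big\langle\sum_tg_t,\xi\Big\rangle+\sum_tY_t+\frac\tau{\bar\tau}\Gamma.$$

The first term has mean zero and variance $Q_1$. Hence

$$\mathbb E\Delta\ge3\varepsilon_\Sigma+\Gamma\ge BQ_1+H-(B+2)Q_m.$$

Next, $|\Gamma|\le BQ_1+(B+1)H_0+\varepsilon_\Sigma$, and $BQ_1\le\sqrt{Q_1}$ by (11). So (2) and Lemma 1(c) give

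$$\|\Delta\|_\psi\le A\sqrt{Q_1}+8A^2\varepsilon_\Sigma+A|\Gamma|\le2A\sqrt{Q_1}+10A^3H\le1.$$

Using $H\le2\kappa$ once more,

$$\|\Delta\|_\psi^2\le8A^2Q_1+200A^6H^2\le BQ_1+H/2.$$

Inequality (1) now yields

$$\ln\frac{\Phi_{t_1+1}}{\Phi_{t_0}}\le-\frac H2+(B+2)Q_m.\tag{13}$$

**Step 4: Summing over epochs.** Consider a level-$m$ block $I$. Before its last round, its sum has norm at most $\min\{P_{m+1},\sum_{t\in I}s_t\}$. Its final squared norm is therefore at most $2\sum_{t\in I}(P_{m+1}s_t+s_t^2)$.

Let $H_{\rm tot}$ be the sum of the final values of $H$ over all epochs. Since $\Phi_1\le1$, summing (13) gives

$$\ln\Phi_{T+1}\le-H_{\rm tot}/2+O(\Lambda).\tag{14}$$

For a lower bound, let $w^*$ minimize $U_{T+1}$, and put

$$R=-U_{T+1}(w^*)=\sum_t\ell_t-\min_W\Big(\Psi+\sum_tf_t\Big),\qquad\gamma=\frac1{1+\eta M/d}.$$

Both $\max U_{T+1}$ and $\max U_{T+1}-\min U_{T+1}$ are at most $M$. Consider two events under $\pi$.

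- The event $\tau\le\gamma\eta$ has probability $\gamma^{d+3}$. On it, $\tau U_{T+1}(w)\le d$.
- The event that $\tau\ge\eta/2$ and $w\in w^*+\gamma(W-w^*)$ has probability at least $\gamma^d/2$. If $R\ge0$, convexity gives $\tau U_{T+1}(w)\le d-\eta R/2$ on it.

Use the first event when $R<0$ and the second otherwise. This gives $\ln\Phi_{T+1}\ge\frac\eta2\max\{R,0\}-O(\Lambda)$. With (14),

$$\eta\max\{R,0\}+H_{\rm tot}=O(\Lambda),$$

which proves the loss bound.

**Step 5: Switches.** At most $\log(\alpha_T/\alpha)$ epochs end before round $T$ because $\alpha_t$ has doubled, and each adds 1 to $\bar S$. An epoch ended by the test on $H$ adds $1\le(2X/\kappa^2)H$.

Every other block ending is triggered at a level $k\ge2$, and adds $p_k+\dots+p_m=P_k$. By (9), this is at most $2X/\kappa^2$ times the contribution of that level-$k$ block to $H_{\rm tot}$. Different triggers correspond to different blocks. Hence

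$$\bar S\le\frac{4X}{\kappa^2}H_{\rm tot}+\log\frac{\alpha_T}\alpha=O(X\Lambda)+\log\frac{\alpha_T}\alpha.\qquad∎$$

## Appendix C: Proof of Lemma 1

**(a)** In the coordinates $(\tau,v)$, the density is proportional to $e^{-\phi-\chi}$. Here $\chi$ is the perspective of the convex function $U-\frac\alpha2\|\cdot\|^2$, and

$$\phi(\tau,v)=\frac{\alpha\|v\|^2}{2\tau}-2\ln\tau.$$

The Hessian of $\phi$, as a quadratic form in the direction $(\dot\tau,\dot v)$, is

$$\frac\alpha\tau\|\dot v-\dot\tau w\|^2+\frac{2\dot\tau^2}{\tau^2}.$$

For a unit vector $u$, the differential of $\langle u,\xi\rangle$ is $\langle u,\dot v-\dot\tau w\rangle+\dot\tau\langle u,w-y\rangle$. Its squared dual norm with respect to this form is $\tau/\alpha+\langle u,\xi\rangle^2/2$. By (3),

$$u^{\mathsf T}Vu\le\bar\tau/\alpha+u^{\mathsf T}Vu/2.$$

Rearrange and use $\bar\tau\le\eta$.

**(b)** For $u\ne0$, let $\sigma=\|V^{1/2}u\|$ and

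$$Y_u=\big(\langle u,\xi\rangle-r_0\sigma\tau/\bar\tau\big)_+.$$

The variable $\langle u,\xi\rangle$ is centered with variance $\sigma^2$. By (2), $\mathbb E\langle u,\xi\rangle_+\ge\sigma/(2A)=4r_0\sigma$. Since also $Y_u\le|\langle u,\xi\rangle|$,

$$\mathbb EY_u\ge3r_0\sigma,\qquad\|Y_u\|_\psi\le A\sigma.\tag{15}$$

Every $x\in\mathcal E$ satisfies $\bar\tau\langle u,x-y\rangle\le r_0\sigma$, and so

$$\tau\langle u,w-x\rangle_+\ge Y_u.\tag{16}$$

Thus, for every $u\ne0$, some $w\in W$ has $\langle u,w-x\rangle>0$. By the separation theorem, $x$ is an interior point of $W$.

**(c)** If $\varepsilon=0$, take $Y=0$. Otherwise let $x$ maximize $r$ on $\mathcal E$, and choose $u\in\partial r(x)$, which exists by (b). Since $r(y)=0$,

$$0<\varepsilon=\bar\tau r(x)\le\bar\tau\langle u,x-y\rangle\le r_0\sigma.$$

Since $r\ge0$, the subgradient inequality gives $r(w)\ge\langle u,w-x\rangle_+$. Set $Y=\varepsilon Y_u/(r_0\sigma)$. Then $Y\le Y_u\le\tau r(w)$ by (16). By (15), $\mathbb EY\ge3\varepsilon$ and $\|Y\|_\psi\le A\varepsilon/r_0=8A^2\varepsilon$. ∎
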